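\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\error}{\mathcal{C}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Short Proofs of Consistency and Universal Approximation for\\
Projection Based Multilayer Perceptrons with Functional Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curve can be submitted to a multilayer perceptron (MLP) by projecting it on
a finite dimensional space and using its coordinates as inputs. Rossi and
Conan-Guez proved that these models are universal approximators and that least
squares training makes them universally consistent. They deduced the two
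results from theorems of Stinchcombe and of Lugosi and Zeger.

We prove both results in full without quoting any theorem on neural networks
or empirical processes. The main simplification concerns consistency. A clipped
response is itself a network with two neurons. The squared residual is therefore
a quadratic form in neurons, and it is enough to estimate the probabilities of
intersections of two half-spaces. No covering number, contraction principle or
martingale is needed. The same proof removes the upper bound on the number of
neurons and lets the projection dimension grow with the sample size, possibly
in a data dependent way.
\end{abstract}

\section{Introduction}
Spectra, growth curves and weather records are more naturally viewed as
functions than as lists of numbers. Functional Data Analysis \cite{RS} treats
such observations as points of a Hilbert space. To compute with them, one
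usually keeps finitely many coordinates, for instance on a trigonometric,
wavelet or spline basis. Multilayer perceptrons (MLPs) were combined with this
representation in \cite{RDCV}.

Rossi and Conan-Guez \cite{RC} justified the resulting model with two theorems.
The first says that it approximates every continuous functional on a compact
set. The second says that the error of the least squares network tends almost
surely to the optimal error, when first the sample size and then the projection
dimension go to infinity. Both proofs are reductions, to \cite{Stinchcombe} and
to \cite{LZ} respectively, and most of the work is done in those two papers.

We give direct proofs that include this work. For consistency, which is the
harder result, the covering number theory behind \cite{LZ} is replaced by the
expansion of a square. For universal approximation, we shorten a classical
argument and handle the projections with the Cauchy--Schwarz inequality.

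Section \ref{secModel} describes the model. Sections \ref{secUA} and
\ref{secCons} state the two theorems and compare our arguments with earlier
ones. Section \ref{secConclusion} concludes, and section \ref{secProofs}
contains the proofs.

\section{Multilayer perceptrons with functional inputs}\label{secModel}
\subsection{Theoretical model}
Inputs belong to the real Hilbert space $L^2(\mu)$, where $\mu$ is a
$\sigma$-finite Borel measure on a Euclidean space. We write
$\langle\cdot,\cdot\rangle$ for its inner product and $\|\cdot\|_2$ for its
norm. Given an activation function $T:\R\to\R$, a \emph{network} is a function
\begin{equation}\label{eqNet}
h(g)=\sum_{l=1}^L a_l\,T\bigl(b_l+\langle w_l,g\rangle\bigr),
\qquad L\geq1,\quad a_l,b_l\in\R,\quad w_l\in L^2(\mu).
\end{equation}

\subsection{Projection}
For each $p\geq1$, let $(\phi_{p,k})_{1\leq k\leq p}$ be an orthonormal system.
Let $V_p$ be its span, $\Pi_p$ the orthogonal projection on $V_p$, and
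$\pi_p(g)=(\langle\phi_{p,k},g\rangle)_{1\leq k\leq p}$ the vector of
coordinates. We call $\Net_p$ the vector space of networks whose weights $w_l$
all lie in $V_p$. If $w=\sum_k\beta_k\phi_{p,k}$, then
$\langle w,g\rangle=\sum_k\beta_k\pi_p(g)_k$. Hence $\Net_p$ consists exactly
of the ordinary single hidden layer perceptrons applied to $\pi_p(g)$. These are
the projection based MLPs of \cite{RC}.

\section{Universal approximation}\label{secUA}
\subsection{Definition}
\begin{definition}
A set of continuous real functions on $L^2(\mu)$ has the \emph{universal
approximation property} if, for every compact $K\subset L^2(\mu)$, their
restrictions to $K$ are uniformly dense in $C(K,\R)$.
\end{definition}

\subsection{Projection and universal approximation}
The following statement is Theorem 1 of \cite{RC}. The spaces $V_p$ need not
be nested.

\begin{theorem}\label{thUA}
Suppose that $T$ is continuous and is not a polynomial, and that
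$\|\Pi_p(g)-g\|_2\to0$ for every $g\in L^2(\mu)$. Then $\bigcup_p\Net_p$ has
the universal approximation property.
\end{theorem}

\subsection{Relation to previous works}
The proof in \cite{RC} takes the density of the networks (\ref{eqNet}) from
\cite{Stinchcombe}. It then uses two finite covering arguments to control the
projection of the inputs. The shortest complete proof of that density result
known to us is Ismailov's \cite{Ism1}. It treats a smooth activation on the
line, then a continuous activation on the line, then sums of exponentials of
linear forms, and finally combines the approximations.

Our proof has no one dimensional stage and no exponentials. One mixed derivative
gives every product of linear forms, and these products already span an algebra.
We then project the finitely many weights, so that uniform convergence of
$\Pi_p$ on $K$ is never needed.

The gain here lies in the arrangement, as the ingredients are known. Smoothing
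$T$ and differentiating in the weights is the method of Leshno, Lin, Pinkus and
Schocken \cite{LLPS}. Mixed derivatives are used in $\R^d$ in \cite{SX}, for
example. The algebra generated by linear forms is used for sigmoidal activations
in \cite{BG}. Approximating the linear forms of a fixed network is also how
\cite{Ism2} treats inputs given by point evaluations.

\section{Consistency}\label{secCons}
\subsection{Introduction}
Let $(G,Y)$ be a random element of $L^2(\mu)\times\R$ with $\E[Y^2]<\infty$,
and let $(G^i,Y^i)_{i\geq1}$ be independent copies of it. We write $P$ for its
law and $P_n$ for the empirical measure of the first $n$ copies. For a function
$f(g,y)$ and $Q\in\{P,P_n\}$, we set $Qf=\int f\,\mathrm{d}Q$ and
$\|f\|_Q=(Qf^2)^{1/2}$. The letter $y$ also stands for the function
$(g,y)\mapsto y$.

The root mean square error of a predictor $h$ is $\error(h)=\|h-y\|_P$. If $h$
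is built from the sample, this is its error on a new observation, conditionally
on the sample. The smallest errors achievable from $G$ and from $\pi_p(G)$ are
\[
\error^*=\E\bigl[(Y-\E[Y|G])^2\bigr]^{1/2},\qquad
\error_p^*=\E\bigl[(Y-\E[Y|\pi_p(G)])^2\bigr]^{1/2}.
\]

\subsection{Projection and consistency}
As in \cite{RC}, we now take $\phi_{p,k}=\phi_k$ for a Hilbert basis
$(\phi_k)_{k\geq1}$. Given positive integers $L_n$ and positive reals
$\alpha_n$, let $\Hc_{np}$ be the set of networks (\ref{eqNet})
with\footnote{In \cite{RC}, $\Hc_{np}$ is written as a set of continuous
functions. This is automatic when $T$ is continuous. When $T$ has jumps,
continuity cannot be imposed: for a threshold activation it would leave only the
constants.}
\[
L=L_n,\qquad w_1,\dots,w_L\in V_p,\qquad \sum_{l=1}^L|a_l|\leq\alpha_n.
\]
We use three hypotheses:
\begin{itemize}
\item[(H-1)] $T:\R\to[0,1]$ is nondecreasing, with limits $0$ at $-\infty$ and
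$1$ at $+\infty$;
\item[(H-2)] $L_n\to\infty$ and $\alpha_n\to\infty$;
\item[(H-3$'$)] $\alpha_n^4\log n/n\to0$.
\end{itemize}
The first two are those of \cite{RC}. Hypothesis (H-3) of that paper requires
$L_n\alpha_n^4\log(L_n\alpha_n)/n\to0$, and also $\alpha_n^4/n^{1-\delta}\to0$
for some $\delta>0$. The second requirement alone implies (H-3$'$). Part (a)
below therefore contains Theorem 2 of \cite{RC}.

\begin{theorem}\label{thCons}
Assume (H-1), (H-2) and (H-3$'$), and let $h_{np}$ minimize $\|h-y\|_{P_n}$
over $\Hc_{np}$. For every law of $(G,Y)$ with $\E[Y^2]<\infty$, the following
statements hold with probability one.
\begin{itemize}
\item[(a)] For every $p$, $\lim_{n\to\infty}\error(h_{np})=\error^*_p$, and
\[
\lim_{p\to\infty}\lim_{n\to\infty}\error(h_{np})=\error^*.
\]
\item[(b)] For every sequence $p_n\to\infty$ with
$p_n\alpha_n^4\log n/n\to0$, we have
$\lim_{n\to\infty}\error(h_{np_n})=\error^*$.
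\end{itemize}
\end{theorem}

Part (b) links $p$ to $n$, which was left open in \cite{RC}. With
$\alpha_n=n^{1/8}$, for instance, it applies as soon as $p_n\to\infty$ and
$p_n=o(\sqrt n/\log n)$. The exceptional event does not depend on the sequence
$(p_n)$, so this sequence may be computed from the data. If the minimum is not
attained, the same proof applies to networks that come within $\eta_n$ of the
infimum, where $\eta_n\to0$.

\subsection{Relation to previous works}
The proof in \cite{RC} applies the theorem of Lugosi and Zeger \cite{LZ} for
each $p$ and lets $p$ grow by martingale convergence. The proof of that theorem
(see also \cite[Chapter 16]{GKKW}) combines a density result and a truncation
argument with three tools: a deviation inequality in terms of random covering
numbers, a bound on covering numbers by the Vapnik--Chervonenkis dimension, and
rules for covering sums and products of classes. Covering the neurons one at a
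time is the source of the upper bound on $L_n$.

The shortest alternative known to us uses Rademacher averages \cite{KP,BM}. It
needs symmetrization and a count of half-spaces, together with the contraction
principle to remove the loss function and the bounded differences inequality to
obtain almost sure convergence. We keep the first two ingredients, applied only
to sets, and dispense with the last two. Bounds that do not depend on the number
of neurons are well known \cite{Bartlett,KP,BM}, and the improvements in Theorem
\ref{thCons} could also be reached by that route. Our contribution is the
simpler proof.

Its central step adapts an idea used by Greenshtein and Ritov \cite{GR} for
linear regression under an $\ell^1$ constraint: treat the response as one more
predictor, and bound the resulting quadratic form entry by entry. We combine it
with the familiar view of a sigmoidal network as a mixture of half-spaces (see,
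e.g., \cite{Barron,GK}). The density step is the argument of Cybenko
\cite{Cybenko} and Hornik \cite{Hornik}. Applying it to the residual, for finite
and infinite $p$ at once, makes the martingale unnecessary. The deviation bound
for sets is that of Vapnik and Chervonenkis \cite{VC}. We reprove it with
exponential moments, in the manner of \cite{DL}, and with the counting recursion
found in \cite{Cover}.

\section{Conclusion}\label{secConclusion}
Each theorem of \cite{RC} comes down to one computation. For universal
approximation, it is the mixed derivative (\ref{eqDerivative}). For consistency,
it is the expansion (\ref{eqSquare}) of a square, in which the number of neurons
plays no role.

Theorem \ref{thCons} allows the number of coordinates to depend on the data, but
the basis is fixed and the coordinates are observed exactly. We have not
addressed the questions raised in \cite{RC} about bases learned from the sample
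and about curves observed at finitely many points.

\section{Proofs}\label{secProofs}
Besides elementary analysis and probability, including the strong law of large
numbers and the Borel--Cantelli lemma, we use three textbook facts.
\begin{itemize}
\item If $K$ is compact, a subalgebra of $C(K,\R)$ that contains the constants
and separates points is dense (Stone--Weierstrass).
\item A finite signed measure that vanishes on the whole space and on a family
closed under intersection vanishes on the $\sigma$-field generated by that
family.
\item A finite signed measure on $\R^q$ whose Fourier transform vanishes is zero.
\end{itemize}

\subsection{Theorem \ref{thUA}}
Fix a compact set $K$. Let $\mathcal{A}$ be the closure in $C(K,\R)$ of the
vector space of all networks (\ref{eqNet}).

\subsubsection{Step one}
We show that $\mathcal{A}=C(K,\R)$. Fix $k\geq0$ and
$w_1,\dots,w_k\in L^2(\mu)$. For $\psi$ smooth with compact support, the
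function $S(s)=\int T(s-u)\psi(u)\,\mathrm{d}u$ is smooth. We can choose $\psi$
and $b$ so that $S^{(k)}(b)\neq0$. Otherwise every such $S$ would be a
polynomial of degree less than $k$, and so would $T$, which is a pointwise limit
of such functions.

The Riemann sums for $S(s)$ converge uniformly for bounded $s$. Hence
\[
\Phi(t)=S\bigl(b+\langle t_1w_1+\dots+t_kw_k,\cdot\rangle\bigr)\in\mathcal{A}
\qquad\text{for all }t\in\R^k.
\]
Since $S$ is smooth and $K$ is bounded, the difference quotients in $t$ of
$\Phi$ and of its derivatives converge uniformly on $K$. All these derivatives
therefore lie in $\mathcal{A}$. In particular,
\begin{equation}\label{eqDerivative}
\frac{\partial^k\Phi}{\partial t_1\cdots\partial t_k}(0)
=S^{(k)}(b)\prod_{j=1}^k\langle w_j,\cdot\rangle\in\mathcal{A}.
\end{equation}
These products, including the empty one, span an algebra that contains the
constants and separates points. By the Stone--Weierstrass theorem,
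$\mathcal{A}=C(K,\R)$.

\subsubsection{Step two}
Given a network $h$, replace each weight $w_l$ by $\Pi_p(w_l)$ to obtain
$h_p\in\Net_p$. On $K$, the argument of the $l$-th neuron changes by at most
$\|w_l-\Pi_p(w_l)\|_2\,\sup_{g\in K}\|g\|_2$, which tends to $0$. As $T$ is
uniformly continuous on bounded intervals, $h_p\to h$ uniformly on $K$. So
$\bigcup_p\Net_p$ is dense in $\mathcal{A}$.\qed

\subsection{Theorem \ref{thCons}}
Put $\M_p=\sigma(\pi_p(G))$. We also allow the index $p=\infty$, with
$\Net_\infty=\bigcup_p\Net_p$, $\M_\infty=\sigma(G)$ and
$\error^*_\infty=\error^*$. The spaces $\Net_p$ and the $\sigma$-fields $\M_p$
increase with $p$. Since $G=\lim_p\Pi_p(G)$, the algebra
$\bigcup_{p<\infty}\M_p$ generates $\M_\infty$.

\subsubsection{Step one}
We show that
\begin{equation}\label{eqInf}
\inf_{h\in\Net_p}\error(h)=\error_p^*\qquad(1\leq p\leq\infty).
\end{equation}
Let $Y_p$ be the orthogonal projection of $Y$ on the mean square closure of
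$\{h(G):h\in\Net_p\}$, and let $R=Y-Y_p$. The infimum equals $\E[R^2]^{1/2}$,
and $Y_p$ has an $\M_p$-measurable version. It is thus enough to prove that
$\E[R\one_A]=0$ for all $A\in\M_p$, since then $Y_p=\E[Y|\M_p]$.

Take a finite $q\leq p$, $w\in V_q$ and $t\in\R$. The variables
$T\bigl(j^2(\langle w,G\rangle-t)-j\bigr)$ are orthogonal to $R$. By (H-1), they
converge boundedly to $\one\{\langle w,G\rangle>t\}$ as $j\to\infty$. Hence
\[
\E\bigl[R\,\one\{\langle w,G\rangle>t\}\bigr]=0.
\]
So the signed measure $\nu(B)=\E[R\,\one\{\pi_q(G)\in B\}]$ on $\R^q$ has zero
image under every linear form. Its Fourier transform vanishes, and $\nu=0$. Thus
$A\mapsto\E[R\one_A]$ vanishes on $\M_q$ for every finite $q\leq p$, hence on
$\M_p$. This proves (\ref{eqInf}).

As $\Net_p$ increases to $\Net_\infty$, (\ref{eqInf}) also gives
$\error_p^*\to\error^*$.

\subsubsection{Step two}
We reduce the comparison of $\|\cdot\|_{P_n}$ with $\|\cdot\|_P$ to a question
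about sets. Fix a finite $p$, and let $\ell,\ell'$ denote affine functions of
$(\pi_p(g),y)\in\R^{p+1}$. A \emph{unit} is a function $\tau\circ\ell$ with
$\tau:\R\to[0,1]$ nondecreasing. A \emph{wedge} is a set $\{\ell>0,\ \ell'>0\}$
where $\ell$ and $\ell'$ have rational coefficients. There are countably many
wedges, so
\[
\Delta_{np}=\sup_{A\text{ wedge}}|P_n(A)-P(A)|
\]
is a random variable. We claim that every finite combination $f=\sum_lc_lu_l$
of units satisfies
\begin{equation}\label{eqKey}
\bigl|\,\|f\|_{P_n}-\|f\|_P\bigr|\leq\sqrt{\Delta_{np}}\,\sum_l|c_l|.
\end{equation}

If $u$ is a unit, monotonicity shows that $\{u>s\}$ has the form $\{\ell>0\}$ or
$\{\ell\geq0\}$, with $\ell$ possibly constant. Its indicator is the pointwise
limit of those of $\{\ell_j>0\}$, where $\ell_j$ has rational coefficients within
$j^{-2}$ of those of $\ell-1/j$ in the first case, and of $\ell+1/j$ in the
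second. By dominated convergence, for any two units $u$ and $v$, the measures
$P_n$ and $P$ differ by at most $\Delta_{np}$ on $\{u>s,\ v>t\}$. Since
\[
uv=\int_0^1\!\!\int_0^1\one\{u>s,\ v>t\}\,\mathrm{d}s\,\mathrm{d}t,
\]
Fubini's theorem gives $|(P_n-P)(uv)|\leq\Delta_{np}$. Therefore
\begin{equation}\label{eqSquare}
|(P_n-P)f^2|=\Bigl|\sum_{k,l}c_kc_l\,(P_n-P)(u_ku_l)\Bigr|
\leq\Delta_{np}\Bigl(\sum_l|c_l|\Bigr)^2,
\end{equation}
and (\ref{eqKey}) follows from $|\sqrt a-\sqrt b|\leq\sqrt{|a-b|}$.

\subsubsection{Step three}
We prove the Vapnik--Chervonenkis bound for wedges: almost surely, for all but
finitely many pairs $(n,p)$,
\begin{equation}\label{eqVC}
\Delta_{np}\leq4\sqrt{p\log(2n+1)/n}.
\end{equation}

When $\ell$ ranges over a vector space of functions of dimension at most $d$,
the pattern $(\one\{\ell(z_i)>0\})_{i\leq m}$ on $m$ given points takes at most
$(m+1)^d$ values. This is clear if $m=0$ or $d=0$, and we use induction on $m$.
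Suppose that a pattern on the first $m-1$ points has two extensions. Then
$\{\ell:\ell(z_m)=0\}$ is a proper subspace, and a convex combination of two
functions giving the extensions realizes the pattern in this subspace. So there
are at most $m^d+m^{d-1}\leq(m+1)^d$ patterns. With $d=p+2$, it follows that
wedges cut out at most $N=(2n+1)^{2p+4}$ subsets of any $2n$ points.

Let $Z_i=(G^i,Y^i)$, let $(Z_i')$ be an independent copy of the sample, and let
$(\varepsilon_i)$ be independent uniform signs, independent of both samples. Put
$D_i(A)=\one_A(Z_i)-\one_A(Z_i')$. For $t>0$,
\[
\E\,e^{tn\Delta_{np}}
\leq\E\sup_Ae^{t\left|\sum_{i\leq n}D_i(A)\right|}
=\E\sup_Ae^{t\left|\sum_{i\leq n}\varepsilon_iD_i(A)\right|}
\leq2N(\cosh t)^n\leq2Ne^{nt^2/2}.
\]
The first inequality is Jensen's. The equality holds because exchanging $Z_i$
and $Z_i'$ preserves the joint law. For the next inequality, condition on both
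samples, bound the supremum by the sum over the at most $N$ distinct vectors
$(D_i(A))_{i\leq n}$, and use $e^{|x|}\leq e^x+e^{-x}$.

Markov's inequality now gives $\Pr(\Delta_{np}>t)\leq2Ne^{-nt^2/2}$. Hence
(\ref{eqVC}) fails with probability at most $2(2n+1)^{4-6p}\leq2(2n+1)^{-2p}$.
This is summable over $n,p\geq1$, and the Borel--Cantelli lemma applies.

\subsubsection{Step four}
For an integer $m\geq1$, let $y_m$ be the response clipped to $[-m,m]$. It is a
combination of two units:
\[
y_m=m\,\tau(y/m)-m\,\tau(-y/m),\qquad\tau(s)=\min(1,\max(0,s)).
\]
By step three and the strong law, with probability one (\ref{eqVC}) holds for
all but finitely many $(n,p)$, and $\|y-y_m\|_{P_n}\to\|y-y_m\|_P$ for every
$m$. Fix such an outcome. The rest of the proof is deterministic.

Let $(p_n)$ be either a constant sequence or a sequence as in (b), and let
$p\leq\infty$ be its limit. In both cases $p_n\alpha_n^4\log n/n\to0$. For
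$h\in\Hc_{np_n}$, the function $h-y_m$ is a combination of units with
$\sum_l|c_l|\leq\alpha_n+2m$. By (\ref{eqKey}) and the triangle inequality,
\[
\delta_n:=\sup_{h\in\Hc_{np_n}}\bigl|\,\|h-y\|_{P_n}-\error(h)\bigr|
\leq(\alpha_n+2m)\sqrt{\Delta_{np_n}}+\|y-y_m\|_{P_n}+\|y-y_m\|_P.
\]
For fixed $m$, the first term is $O\bigl((p_n\alpha_n^4\log n/n)^{1/4}\bigr)$ by
(\ref{eqVC}). Thus $\limsup_n\delta_n\leq2\|y-y_m\|_P$. Since $\E[Y^2]<\infty$,
letting $m\to\infty$ shows that $\delta_n\to0$.

Finally, take any $h\in\Net_p$. By (H-2), $h\in\Hc_{np_n}$ for large $n$, after
adding neurons with zero output weight. For such $n$,
\[
\error_p^*\leq\error(h_{np_n})\leq\|h_{np_n}-y\|_{P_n}+\delta_n
\leq\|h-y\|_{P_n}+\delta_n\leq\error(h)+2\delta_n.
\]
Let $n\to\infty$ and take the infimum over $h$. By (\ref{eqInf}),
$\error(h_{np_n})\to\error_p^*$. For $p=\infty$ this is (b). For finite $p$,
together with $\error_p^*\to\error^*$, it is (a).\qed

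\end{document}
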